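# Exact Limits of Noise-Robust One-Pass Optimization with Subquadratic Memory in Gaussian Single-Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise-robust optimizers such as AdaTerm store a few vectors and reduce the weight of suspicious gradients. We determine how much corruption any optimizer with such a small state can withstand, and how fast it can learn. The setting is a Gaussian single-index model with a unit target in dimension $d\to\infty$ and one pass over $\alpha d$ samples, with $\alpha$ fixed. An adaptive adversary replaces each label with conditional probability at most $\varepsilon$.

For every clean label distribution, the minimax squared error of algorithms with $o(d^2)$ bits of memory is given by a scalar differential equation. A reweighted gradient rule that stores one vector attains it.

Consider linear regression with Gaussian noise of variance $\sigma^2$. If the corruptible samples are drawn at random and $\varepsilon<1/2$, the error decreases to exactly $\min\{1,\sigma^2\varepsilon^2/(1-2\varepsilon)\}$ as $\alpha\to\infty$, although unlimited memory has no such floor. In this model, one optimizer attains the whole curve without knowing $\varepsilon$ or the additive noise law. If the adversary selects the samples, the floor is $(4\pi+o(1))\sigma^2\varepsilon^2\ln(1/\varepsilon)$ as $\varepsilon\to0$, and noiseless regression breaks down exactly at $\varepsilon=0.239\ldots$ If inputs can also be corrupted, the breakdown point is zero.

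**Keywords:** Robust optimization, Stochastic gradient descent, Adversarial label noise, Memory lower bounds, Minimax risk

## 1. Introduction

Large models are trained by stochastic gradient methods whose entire state is a few vectors of the size of the parameter. Their training data often contain wrong labels, and a family of optimizers has grown around this difficulty. AdaTerm [1] and its predecessor TAdam [2] fit a Student's t-distribution to recent gradients and discount those that fit badly. AdaTerm also estimates the degrees of freedom, so that it can adjust to an unknown noise ratio.

Ilboudo, Kobayashi and Matsubara [1] note that their regret analysis does not register robustness. They ask for a framework in which the robustness and efficiency of optimizers can be compared. They also observe that an adaptive optimizer can lose to one tuned to the true noise level, which raises the question of whether this loss is unavoidable. Both questions need a benchmark: the best performance that *any* optimizer with a small state can have on corrupted data.

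This paper computes that benchmark for one-pass learning of Gaussian single-index models from $O(d)$ samples. The competing optimizers may perform arbitrary computations, provided that they retain $o(d^2)$ bits between samples. Within this setting, there are four contributions:

1. The exact minimax learning curve under adaptive label corruption, for every clean label distribution, with a matching optimizer and attack (Theorem 4.2).
2. For additive-noise regression with randomly placed corruption and $\varepsilon<1/2$, an optimizer built from Student's t scores that attains the curve without knowing the noise law or ratio (Theorem 4.4).
3. A proof that any positive fraction of corrupted inputs prevents learning altogether (Theorem 4.5).
4. Exact error floors and breakdown points for regression and classification (Section 5).

## 2. Problem statement

### 2.1. Optimization problem

The target is a unit vector $\theta\in\mathbb R^d$. At each step $t\le n=\lfloor\alpha d\rfloor$, a fresh input and clean label are drawn:
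$$x_t\sim N(0,I_d),\qquad y_t^\circ\sim K(\cdot\mid\langle\theta,x_t\rangle).$$
Here $K$ is any Markov kernel into a standard Borel label space, and it does not depend on $d$. In *additive-noise regression*, $y^\circ=\langle\theta,x\rangle+\xi$, where $\xi$ is independent of $x$ and has an arbitrary law $\mu$. In *classification*, $y^\circ=\operatorname{sign}\langle\theta,x\rangle$ and the label space is $\{\pm1\}$.

The risk of an estimate $\hat\theta$ is $\mathbb E\|\hat\theta-\theta\|^2$. The estimate $0$ has risk $1$.

### 2.2. Noise model

Fix $0\le\varepsilon\le\kappa\le1$. An *attack* sees $\theta$, the whole past, the optimizer's state and random seed, and $(x_t,y_t^\circ)$. It chooses a probability $p_t$ and, with that probability, replaces the label by one of its choice. The resulting label is $y_t$. The constraints are
$$p_t\le\kappa,\qquad \mathbb E[p_t\mid\theta,\text{past}]\le\varepsilon .$$
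Two cases are of particular interest.

- In the **Huber model**, $\kappa=\varepsilon$. The adversary controls a random $\varepsilon$-fraction of the labels. In classification this is known as Massart noise.
- In the **selective model**, $\kappa=1$. The adversary also decides which samples to corrupt.

### 2.3. Optimizer

An optimizer with $s$ bits has a state in $\{0,1\}^s$. Its next state is any Borel function of the current state, the sample $(x_t,y_t)$, the index $t$ and an independent random seed. Its output depends on the final state and the seed.

Finite-precision SGD, Adam and AdaTerm on $d$ parameters use $O(d\log d)$ bits. Mini-batches are included, because the accumulated gradient can be part of the state.

We write $R_d(\alpha,s)$ for the infimum over optimizers of the supremum of the risk over targets and attacks. Unless stated otherwise, $o(1)$ refers to $d\to\infty$ with all other parameters fixed. The standard normal density and distribution function are $\phi$ and $\Phi$.

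## 3. Previous work

### 3.1. Robust gradient methods

#### 3.1.1. Overview

Huber [3] showed that a clipped score is minimax for a scalar location under symmetric contamination. Kinouchi and Caticha [4] optimized the weighting function of a high-dimensional online rule for a known teacher model, and Opper [5] gave a Bayesian account of such rules. Our update has the form used in [4]. Marshall et al. [6] derived the high-dimensional dynamics of clipped SGD.

For corrupted data, Pesme and Flammarion [7] analyzed $\ell_1$-SGD with outliers independent of the inputs. Diakonikolas et al. [8] obtained error $O(\sqrt\varepsilon)$ for fully corrupted regression with near-linear memory and $\tilde O(d^2/\varepsilon)$ samples.

Without a memory restriction, $\ell_1$ decoding corrects a fraction of errors up to $0.239\ldots$ [9], and regression depth is rate-optimal under Huber contamination [10]. Diakonikolas et al. [11] showed that clean Gaussian inputs allow consistent regression despite input-dependent label corruption. Statistical-query barriers to robust estimation appear in [11, 12].

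#### 3.1.2. Limitations

These works analyze particular rules, determine rates up to constants, or restrict how an algorithm accesses the data. They do not identify the best error available to an arbitrary optimizer with a small state.

### 3.2. Memory lower bounds

#### 3.2.1. Overview

Following Raz [13], Sharan, Sidford and Valiant [14] proved a memory–sample tradeoff for regression. OpenAI [15] showed that noiseless regression with $o(d^2)$ bits needs $2^{-16}d\log_2(1/\epsilon)$ samples for angular accuracy $\epsilon\le1/10$. Pensia et al. [16] proved memory bounds for hidden-direction testing problems that match at least three Gaussian moments, including robust mean testing.

#### 3.2.2. Limitations

These bounds do not have sharp constants, so they cannot determine a learning curve, an exact error floor or a breakdown point. On the other hand, they cover sample sizes far above $d$, which ours do not.

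### 3.3. Contributions

| | Corruption | Algorithms covered | Precision |
|---|---|---|---|
| [4–6] | Stochastic noise | Specified online rules | Exact dynamics |
| [7, 8] | Oblivious labels; whole samples | Specified algorithms | Upper bounds |
| [14, 15] | No adversary | All with bounded memory | Order of growth |
| [16] | Contaminated testing | All with bounded memory | Polynomial tradeoff |
| This paper | Adaptive label attacks | All with $o(d^2)$ bits | Exact minimax limit for $n=\alpha d$ |

Residual subspheres and posterior replicas are used in [15]. Revealing several replicas and averaging over their number is related to the pinning argument of [17]. We combine these ideas in an entropy identity that loses only $o(d)$ nats per block of samples (Lemma C.3). This is accurate enough to match Huber's saddle-point method at every time.

## 4. Derivation of the minimax optimizer

### 4.1. The scalar statistical model

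Suppose that a unit vector $w$ has correlation $\rho=\langle w,\theta\rangle\in(-1,1)$ with the target. Then $g=\langle w,x\rangle$ and $u=\langle\theta,x\rangle$ satisfy
$$u=\rho g+\sqrt q\,z,\qquad q=1-\rho^2,$$
where $g$ and $z$ are independent standard normal variables. The optimizer wants to predict the unexplained part $z$ from $(g,y)$, and the adversary wants to prevent this.

A *scalar attack* $A$ consists of a replacement probability $p(g,u,y^\circ)\in[0,\kappa]$ and a kernel that draws the new label from $(g,u,y^\circ)$. So that the same $A$ can be used at every $\rho$, we multiply $p$ by $\varepsilon/\mathbb E_\rho p$ whenever $\mathbb E_\rho p>\varepsilon$.

For a bounded Borel *influence function* $\psi(g,y)$, define
$$G_\rho(\psi,A)=\mathbb E[2z\psi-\psi^2],\qquad J_A(\rho)=\sup_\psi G_\rho(\psi,A)=\mathbb E\big[\mathbb E[z\mid g,y]^2\big].$$
For $q\in(0,1]$, put
$$J(q)=\inf_AJ_A\big(\sqrt{1-q}\big),\qquad \Gamma(q)=qJ(q).$$

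**Lemma 4.1.**

(a) On compact subsets of $(-1,1)$, the functions $J_A$ are equicontinuous in $\rho$, uniformly in $A$. The same holds for $\mathbb E[z\psi]$ and $\mathbb E[\psi^2]$, uniformly in $A$ and in $\psi$ bounded by a given constant. In particular, $J$ is continuous.

(b) $J(q)=\sup_\psi\inf_AG_{\sqrt{1-q}}(\psi,A)$.

(c) If $0<q\le q^\circ\le1$, then $\Gamma(q)\le\Gamma(q^\circ)+2(q^\circ-q)$.

The proof is in Appendix A. The *learning curve* is the solution of
$$\boxed{\;q'(\alpha)=-q(\alpha)\,J(q(\alpha)),\qquad q(0)=1.\;}\tag{1}$$
A solution exists by (a), and $q(\alpha)\ge e^{-\alpha}$ because $J\le1$. It is unique by (c) and Grönwall's inequality. It therefore cannot leave a zero of $J$, and it decreases to the *floor*
$$q_\infty=\sup\big(\{0\}\cup\{q\in(0,1]:J(q)=0\}\big).$$

### 4.2. Update rule

Consider the reweighted gradient step
$$w^+=\frac{\tilde w}{\|\tilde w\|},\qquad \tilde w=w+\frac\beta d\,\psi(g,y)\,(x-gw).\tag{2}$$
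For fixed $\beta$ and bounded $\psi$, expanding the normalization gives
$$\rho^+-\rho=\frac1d\Big(\beta\sqrt q\,z\psi-\frac{\beta^2\rho}{2}\psi^2\Big)+O_{L^2}(d^{-3/2}),\tag{3}$$
because $\|x-gw\|^2=d+O_{L^2}(\sqrt d)$. When $\rho>0$ and $\beta=\sqrt q/\rho$, the bracket has mean $qG_\rho(\psi,A)/(2\rho)$. By Lemma 4.1(b), a suitable $\psi$ then makes $q$ decrease at nearly the rate in (1), whatever the attack does.

### 4.3. Algorithms

A *schedule* is a finite list of triples $(\psi_i,\beta_i,\tau_i)$ that does not depend on $d$.

> **Algorithm 1 (known noise model).**
> 1. Draw $w$ uniformly from the unit sphere.
> 2. For each $i$ in turn, apply (2) with $(\psi_i,\beta_i)$ to the next $\lceil\tau_id\rceil$ samples. Keep $w$ fixed once the schedule ends.
> 3. At time $n$, output $\sqrt{1-q(\alpha)}\,w$.

We store $w$ rounded to multiples of $d^{-3}$ and normalize it when it is read. This takes at most $4d\log_2d$ bits for large $d$ and preserves (3).

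The second algorithm is for additive-noise regression. Let $f_0=1$, and let $f_1,f_2,\ldots$ enumerate the functions
$$r\mapsto\frac{r-a}{b+(r-a)^2},\qquad a\in\mathbb Q,\quad b\in\mathbb Q_{>0}.$$
Up to constant factors, these are the location scores of Student's t-distributions.

> **Algorithm 2 (unknown noise law and ratio).** Set $N=\lceil\ln\ln d\rceil$, $\Lambda=\frac12\sqrt{\ln d}$ and $m=0$. Repeat the following steps, and output the current $m$ when the stream ends.
> 1. From the next $\lfloor d/N\rfloor$ samples, accumulate the momenta $S_j=\sum_tf_j(y_t-\langle m,x_t\rangle)x_t$ for $0\le j\le N$.
> 2. Choose an orthonormal basis $(v_i)$ of $\operatorname{span}(m,S_0,\ldots,S_N)$.
> 3. Read $\lceil\sqrt d\rceil$ more samples. Let $c_i$ be a median of $y_t/\langle v_i,x_t\rangle$ over those with $\langle v_i,x_t\rangle\ge\Lambda$, or $0$ if there are none.
> 4. Replace $m$ by the projection of $\sum_ic_iv_i$ onto the unit ball.

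Stored numbers are rounded to multiples of $d^{-5}$ and capped at $d^5$ in absolute value. The memory is $O(d\log d\log\log d)$ bits. The use of large input projections in step 3 follows an idea of [11].

### 4.4. Behavior analysis

#### 4.4.1. Convergence analysis

**Theorem 4.2 (Exact learning curve).** Fix any $K$, any $0\le\varepsilon\le\kappa\le1$ and any $\alpha>0$. If $4d\log_2d\le s=o(d^2)$, then
$$\lim_{d\to\infty}R_d(\alpha,s)=q(\alpha).$$
More precisely, the following hold for every $\eta>0$.

(i) With a suitable schedule, Algorithm 1 has risk at most $q(\alpha)+\eta+o(1)$, uniformly over targets and attacks.

(ii) There are a prior on $\theta$ and an attack, neither depending on the optimizer, under which every optimizer with $o(d^2)$ bits has average risk at least $q(\alpha)-\eta-o(1)$.

Thus additional memory below $d^2$ does not help the optimizer, and seeing the optimizer's state does not help the adversary. The floor does not even require an attack that changes over time.

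**Corollary 4.3 (Independent contamination).** For all $\alpha,\eta>0$, there are a prior and an attack such that the samples are i.i.d. given $\theta$, and every optimizer with $o(d^2)$ bits has average risk at least $q_\infty-\eta-o(1)$.

#### 4.4.2. Robustness analysis

**Theorem 4.4 (Unknown noise ratio).** Consider additive-noise regression in the Huber model. For every noise law $\mu$, every $\varepsilon<1/2$ and every $\alpha>0$, Algorithm 2 has risk at most $q(\alpha)+o(1)$, uniformly over targets and attacks. The algorithm does not use $\mu$, $\varepsilon$ or $\alpha$.

**Theorem 4.5 (Corrupted inputs).** Let $P_\theta$ be the law of a clean sample. For every $K$ and every $\varepsilon\in(0,1)$, there are outlier laws $Q_\theta$ and a prior with the following property. For every fixed $\alpha$, any optimizer with $o(d^2)$ bits that reads $\lfloor\alpha d\rfloor$ i.i.d. samples from $(1-\varepsilon)P_\theta+\varepsilon Q_\theta$ has average risk at least $1-o(1)$.

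The upper bounds are proved in Appendices B and D, and the lower bounds in Appendix C. The attack in Theorem 4.2(ii) runs its own copy of Algorithm 1 and plays a nearly optimal scalar attack against that copy. We show that a small state can extract from a block of samples essentially only the conditional mean of $z$. Any lead over the copy therefore obeys a Grönwall inequality starting from zero.

## 5. Analytical benchmarks

The results of this section are proved in Appendices D and E.

### 5.1. The optimal influence function

**Proposition 5.1.** Consider additive-noise regression in the Huber model, and let $h=\mathbb E[z\mid\sqrt q\,z+\xi]$. Then
$$J(q)=\sup_{a\in\mathbb R,\ c\ge0}\Big\{(1-\varepsilon)\big[\mathbb Eh^2-\mathbb E(|h-a|-c)_+^2\big]+\varepsilon\big[1-\mathbb E(|z-a|+c)^2\big]\Big\}.\tag{4}$$
The influence function associated with $(a,c)$ is $h$ clipped to $[a-c,a+c]$. If $\mu$ is symmetric, one may take $a=0$.

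For symmetric noise, a positive optimal threshold solves
$$(1-\varepsilon)\,\mathbb E(|h|-c)_+=\varepsilon\big(c+\sqrt{2/\pi}\big).$$
Without the term $\sqrt{2/\pi}$, this is Huber's equation [3]. The extra term reflects the adversary's ability to align the outliers with the optimizer's current error.

### 5.2. Error floors and breakdown points

Let $\varepsilon_*=2\Phi(-\sqrt{2\ln2})=0.239\ldots$

**Corollary 5.2.**

(a) For regression with $N(0,\sigma^2)$ noise in the Huber model, with $\varepsilon<1/2$,
$$q_\infty=\min\Big\{1,\frac{\sigma^2\varepsilon^2}{1-2\varepsilon}\Big\}.$$

(b) For the same noise in the selective model, with $\sigma>0$ fixed and $\varepsilon\to0$,
$$q_\infty=(4\pi+o(1))\,\sigma^2\varepsilon^2\ln(1/\varepsilon).$$

(c) For noiseless regression in the selective model, $q_\infty=0$ if $\varepsilon<\varepsilon_*$, and $q_\infty=1$ otherwise.

(d) For classification in the selective model, $q_\infty=1$ if $\varepsilon\ge\varepsilon_*$. If $0<\varepsilon<\varepsilon_*$, then $q_\infty$ is the unique solution $q$ of
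$$2\,\mathbb E\,\Phi\Big(-\sqrt{2\ln2+g^2(1-q)/q}\Big)=\varepsilon.$$

The number $\varepsilon_*$ is the threshold of $\ell_1$ decoding found in [9]. Part (c) shows that it is the threshold for all one-pass algorithms with $o(d^2)$ bits and $O(d)$ samples. The next statement shows that the floor in (a) is caused by the memory restriction.

**Proposition 5.3** (cf. [11]). Consider additive-noise regression in the Huber model with $\varepsilon<1/2$. With unlimited memory, the minimax risk is at most $C/\ln\alpha+o(1)$ for large $\alpha$, where $C$ depends only on $\mu$ and $\varepsilon$.

## 6. Discussion

### 6.1. Robustness and efficiency

The function $J$ measures both quantities. Reaching an error $q>q_\infty$ takes asymptotically $d\int_q^1dr/(rJ(r))$ samples, and the largest zero of $J$ is the floor. Any optimizer with a small state can be compared with this curve.

The lower bounds apply to AdaTerm, but we do not claim that AdaTerm attains them. Theorem 4.4 shows that, for additive-noise regression in the Huber model, adapting to the noise ratio need not cost anything in the limit.

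### 6.2. Limitations

We assume isotropic Gaussian inputs, one pass and a fixed ratio $n/d$. The corruption budget applies at every step, so the adversary cannot save it for a burst. The error terms for Algorithm 2 vanish extremely slowly with $d$, and we do not propose it as a practical method. We have not determined the cost of an unknown noise ratio in the selective model.

## 7. Conclusion

For one-pass learning of Gaussian single-index models with subquadratic memory and $O(d)$ samples, adaptive label corruption reduces exactly to a scalar estimation game. Its value gives the minimax learning curve, the error floor and the breakdown point. Several passes, correlated inputs and budgets that can be moved in time are natural next cases.

## References

[1] W. E. L. Ilboudo, T. Kobayashi, T. Matsubara. AdaTerm: Adaptive T-distribution estimated robust moments for noise-robust stochastic gradient optimization. arXiv:2201.06714.

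[2] W. E. L. Ilboudo, T. Kobayashi, K. Sugimoto. TAdam: A robust stochastic gradient optimizer. arXiv:2003.00179.

[3] P. J. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.* 35, 1964.

[4] O. Kinouchi, N. Caticha. Optimal generalization in perceptrons. *J. Phys. A* 25, 1992.

[5] M. Opper. On-line versus off-line learning from random examples: General results. *Phys. Rev. Lett.* 77, 1996.

[6] N. Marshall, K. L. Xiao, A. Agarwala, E. Paquette. To clip or not to clip: The dynamics of SGD with gradient clipping in high-dimensions. arXiv:2406.11733.

[7] S. Pesme, N. Flammarion. Online robust regression via SGD on the $\ell_1$ loss. arXiv:2007.00399.

[8] I. Diakonikolas, D. M. Kane, A. Pensia, T. Pittas. Streaming algorithms for high-dimensional robust statistics. arXiv:2204.12399.

[9] C. Dwork, F. McSherry, K. Talwar. The price of privacy and the limits of LP decoding. *STOC*, 2007.

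[10] C. Gao. Robust regression via multivariate regression depth. *Bernoulli* 26, 2020.

[11] I. Diakonikolas, C. Gao, D. M. Kane, A. Pensia, D. Xie. Robust regression with adaptive contamination in response: Optimal rates and computational barriers. Preprint.

[12] I. Diakonikolas, D. M. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

[13] R. Raz. Fast learning requires good memory: A time-space lower bound for parity learning. *FOCS*, 2016.

[14] V. Sharan, A. Sidford, G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.

[15] OpenAI. *Subsphere methods for memory–sample lower bounds in noiseless Gaussian regression* and *Posterior replicas and conditional information in Gaussian regression*. Preprints, github.com/openai/math, 2026.

[16] A. Pensia, D. Gupta, K. A. Verchand, V. Sharan, A. Vedantam. Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.

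[17] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19, 2008.

[18] D. Guo, Y. Wu, S. Shamai, S. Verdú. Estimation in Gaussian noise: Properties of the minimum mean-square error. *IEEE Trans. Inf. Theory* 57, 2011.

[19] K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci. USA* 39, 1953.

[20] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I, 2001.

## Appendix A. Properties of the scalar model

### A.1. Preliminary

**Lemma A.1.** Let $0<q\le q^\circ\le1$. Let $g,\zeta,z$ be independent centered normal variables with variances $1,q^\circ-q,1$. Put $v=\zeta+\sqrt q\,z$, and draw $y$ from any kernel depending on $(g,v)$. Then
$$q\,\mathbb E\big[\mathbb E[z\mid g,\zeta,y]^2\big]\le\mathbb E\big[\mathbb E[v\mid g,y]^2\big]+2(q^\circ-q).$$

*Proof.* Assume $q<q^\circ$. The left side is $q-\mathbb E\operatorname{Var}(v\mid g,y,\zeta)$. The first term on the right is $q^\circ-\mathbb E\operatorname{Var}(v\mid g,y)$.

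Let $Z_t=\sqrt t\,v+Z$, with $Z$ an independent standard normal variable. Jointly with $(g,v,y)$, the variable $\zeta$ is distributed as a multiple of $Z_\lambda$, where $\lambda=1/q-1/q^\circ$.

For any $v$ with a finite fourth moment, the derivative of $\mathbb E\operatorname{Var}(v\mid Z_t)$ in $t$ is $-\mathbb E[\operatorname{Var}(v\mid Z_t)^2]$ [18]. We apply this conditionally on $(g,y)$. By Jensen's inequality,
$$\mathbb E[\operatorname{Var}(v\mid g,y,Z_t)^2]\le\mathbb E(v-\mathbb E[v\mid Z_t])^4=3(1/q^\circ+t)^{-2}.$$
Integrating over $[0,\lambda]$ shows that revealing $\zeta$ lowers the expected variance by at most $3(q^\circ-q)$. ∎

### A.2. Proof of Lemma 4.1

(a) Let $\Delta$ be the total variation distance between the laws of $(g,u)$ at $\rho$ and $\rho'$. The two means of $p$ differ by at most $\Delta$. Hence the change in rescaling alters the replacement probability by at most $2\Delta$ in mean, and the two laws of $(g,u,y)$ are within $3\Delta$.

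Also, $z=(u-\rho g)/\sqrt{1-\rho^2}$ depends continuously on $\rho$ and has locally bounded second moments under both laws. Cauchy–Schwarz now gives the claims for bounded $\psi$.

With $h=\mathbb E[z\mid g,y]$, Jensen's inequality gives
$$0\le J_A(\rho)-\sup_{|\psi|\le b}G_\rho(\psi,A)=\mathbb E(|h|-b)_+^2\le\mathbb E(|z|-b)_+^2.\tag{5}$$
Letting $b\to\infty$ gives the claim for $J_A$.

(b) Let $\nu$ be the law of $(g,y^\circ)$. Let $\mathcal P$ be the convex set of attacked laws whose $(g,y)$-marginal is absolutely continuous with respect to $\nu$. The set $\{|\psi|\le b\}$ is convex and weakly compact in $L^2(\nu)$.

The payoff is affine in $P\in\mathcal P$. On this set of $\psi$, it is concave and norm-continuous, hence weakly upper semicontinuous. Fan's theorem [19] allows the exchange of maximum and infimum for a concave–convex payoff that is upper semicontinuous in a maximizing variable ranging over a compact set. By (5), some $\psi$ therefore has payoff at least $J(q)-\mathbb E(|z|-b)_+^2$ on all of $\mathcal P$.

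Choose a Borel version of $\psi$, and clip $\psi(g,\cdot)$ to its essential infimum and supremum under $\nu(\cdot\mid g)$. The concave function $v\mapsto2zv-v^2$ attains its minimum over this interval at an endpoint. An attack in $\mathcal P$ can approach that minimum: it draws the replacement from $\nu(\cdot\mid g)$, conditioned on $\psi$ being close to the endpoint. So attacks outside $\mathcal P$ do no better against $\psi$. Let $b\to\infty$. The reverse inequality is immediate.

(c) Assume $q<q^\circ$, and let $\rho>\rho^\circ\ge0$ be the corresponding correlations. At correlation $\rho$, an adversary can draw
$$g^\circ=(\rho^\circ/\rho)g+\sqrt{1-(\rho^\circ/\rho)^2}\,Z$$
and apply to $(g^\circ,u,y^\circ)$ any attack $A$ admissible at $\rho^\circ$. Averaging over $Z$ gives an admissible scalar attack at $\rho$.

The variables $g^\circ$, $\zeta=\rho g-\rho^\circ g^\circ$ and $z$ are independent, and $\zeta$ has variance $q^\circ-q$. Conditioning on $(g^\circ,\zeta,y)$ is finer than conditioning on $(g,y)$. Lemma A.1 therefore gives $\Gamma(q)\le q^\circ J_A(\rho^\circ)+2(q^\circ-q)$. Take the infimum over $A$. ∎

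## Appendix B. Proof of the upper bound

Write $\rho_t=\langle w_t,\theta\rangle$ and $\bar\rho(\cdot)=\sqrt{1-q(\cdot)}$.

**Lemma B.1.** For all $\alpha,\eta>0$, there is a schedule with the following property. If $|\rho_0|\le d^{-1/4}$, then with probability $1-o(1)$, uniformly over attacks,
$$\rho_t\ge\bar\rho(t/d)-\eta\quad\text{for all }t\le\alpha d.$$

*Proof.* Put $r_*=\bar\rho(\alpha)-\eta/2$. If $r_*\le0$, use the empty schedule. Otherwise $J(1-r^2)>0$ on $[0,r_*]$. For $r>0$, the curve $\bar\rho$ passes level $r$ at speed $v(r)=\Gamma(1-r^2)/(2r)$. Call the mean of the bracket in (3) the *drift*.

*Schedule.* We choose levels $0=r_0<\dots<r_I=r_*$ and triples $(\psi_i,\beta_i,v_i)$ with $v_i>0$. They will have the property that the drift is at least $v_i$, for every scalar attack, on a neighborhood of $[r_{i-1},r_i]$.

For $i=1$, take $\beta_1=1$ and $\psi_1$ with $\inf_AG_0(\psi_1,A)\ge J(1)/2$. The drift at $0$ is at least $J(1)/4$. By Lemma 4.1(a), $v_1=J(1)/8$ works for all sufficiently small $r_1$.

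Fix a small $\eta'>0$. At each $r\in[r_1,r_*]$, take $\beta=\sqrt{1-r^2}/r$. By Lemma 4.1(b), some $\psi$ has drift at least $(1-\eta'/2)v(r)$ there. Lemma 4.1(a) and compactness then give the remaining levels, with $v_i\ge(1-\eta')\max_{[r_{i-1},r_i]}v$.

Set $\tau_i=(r_i-r_{i-1})/v_i$. Let $\tilde\rho$ be the resulting piecewise linear path, constant after the last stage. If $\bar\rho$ reaches a level $r\le r_*$ at time $\tau$, then $\tilde\rho$ reaches it by time $r_1/v_1+\tau/(1-\eta')$. For small $r_1$ and $\eta'$, uniform continuity gives $\tilde\rho\ge\bar\rho-3\eta/4$ on $[0,\alpha]$.

*Tracking.* Condition on the past and $\theta$, and average the adversary's decision over the components of $x$ orthogonal to $w$ and $\theta$. The result is an admissible scalar attack. By (3) and Doob's inequality,
$$\rho_t=\rho_0+\frac1d\sum_{j\le t}b_j+\mathcal E_t,\qquad \max_t|\mathcal E_t|=O_{L^2}(d^{-1/2}),$$
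where the drifts $b_j$ are bounded. Work on the event $\max_t|\mathcal E_t|\le d^{-1/4}$.

Suppose that $\rho\ge\tilde\rho-o(1)$ at the start of stage $i$. Every excursion of $\rho$ below $\tilde\rho$ in this stage starts at depth $o(1)$. While its depth is below a fixed positive constant, the drift is at least the slope $v_i$ of $\tilde\rho$. The depth therefore stays $o(1)$. Induction over the finitely many stages proves the lemma. ∎

**Proof of Theorem 4.2(i).** A uniform $w_0$ satisfies the initial condition with probability $1-o(1)$. On the event of Lemma B.1, the loss is
$$1-2\bar\rho(\alpha)\rho_n+\bar\rho(\alpha)^2\le q(\alpha)+2\eta+o(1).$$
The loss is always at most $4$. Rescaling $\eta$ gives the claim. ∎

## Appendix C. Proof of the lower bounds

### C.1. Preliminary

Information is measured in nats. We write $\mathrm{KL}(X\mid\mathcal F\,\|\,\nu)$ for the expected relative entropy of the conditional law of $X$ given $\mathcal F$, with respect to an $\mathcal F$-measurable law $\nu$. The orthogonal projection onto $U$ is $\Pi_U$.

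A vector $\xi$ is *$\tau$-sub-Gaussian* if $\mathbb Ee^{\langle b,\xi\rangle}\le e^{\tau^2\|b\|^2/2}$ for all $b$. A uniform vector on $S^{p-1}$ is $p^{-1/2}$-sub-Gaussian, as one sees by comparing even moments.

**Lemma C.1.** If $\xi$ is $\tau$-sub-Gaussian given $\mathcal C$, and $U$ is a random subspace of dimension at most $k$, then
$$\mathbb E\|\Pi_U\xi\|^2\le4\tau^2\big(I(\xi;U\mid\mathcal C)+k\big).$$

*Proof.* Condition on $\mathcal C$. For a fixed $U$ and an independent standard normal vector $b$ in $U$,
$$\mathbb Ee^{\|\Pi_U\xi\|^2/(4\tau^2)}=\mathbb Ee^{\langle b,\xi\rangle/(\sqrt2\tau)}\le\mathbb Ee^{\|b\|^2/4}\le2^{k/2}.$$
Apply the Donsker–Varadhan inequality $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^f$, with $P$ the joint law of $(\xi,U)$ and $Q$ the product of its marginals. ∎

**Lemma C.2.** Let $X$ be a $B\times p$ standard Gaussian matrix with $2\le B\le p/4$. Put $S=(XX^\top)^{1/2}$ and $z=Xe_1$. Then $I(z;S)\le3B^2/p$.

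*Proof.* Write $z=Sv/\sqrt p$. The vector $v/\sqrt p$ is independent of $S$ and is distributed as $B$ coordinates of a uniform unit vector. The density of $v$ is
$$c_{p,B}\Big(1-\frac{\|v\|^2}{p}\Big)_+^{(p-B-2)/2}\le(2\pi)^{-B/2}\exp\Big(-\frac{p-B-2}{2p}\|v\|^2\Big).$$
Here $c_{p,B}(\pi p)^{B/2}$ is the ratio of Euler's gamma function at $p/2$ and at $(p-B)/2$, which is at most $(p/2)^{B/2}$.

Since $\mathbb E\|v\|^2=B$, the differential entropy of $z$ exceeds that of $v$ by at most $B(B+2)/(2p)$. Next, $\det S^2$ is distributed as a product of independent $\chi^2_{p-i}$ variables, $0\le i<B$. Jensen's inequality gives
$$-\mathbb E\ln\det(S/\sqrt p)\le\frac12\sum_{i<B}\ln\frac p{p-i-2}\le\frac{B(B+1)}{2(p-B-1)}.$$
The mutual information is at most the sum of these two bounds. ∎

### C.2. Information in one memory state

**Lemma C.3.** Let $W\in S^{p-1}$ satisfy $D=\mathrm{KL}(W\mid\mathcal G\,\|\,\mathrm{Unif})<\infty$. Let $O$ be a Haar orthogonal matrix independent of $(W,\mathcal G)$, and put $T=OW$. Let $Y$ be conditionally independent of $O$ given $(T,\mathcal G)$, and put $\mathcal C=\sigma(\mathcal G,Y)$. Assume that the law of $T$ given $\mathcal C$ gives zero mass to every subspace of dimension at most $k$.

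Let $M$ be an $s$-bit function of $(O,\mathcal C)$, and let $a$ be a unit vector determined by $(\mathcal C,M)$. Then, using auxiliary randomness, one can construct $\mathcal H\supseteq\sigma(\mathcal C,M)$ and a subspace $V\ni a$ of nonrandom dimension at most $k$ such that:

- $V$ and the restriction of $O$ to $V$ are $\mathcal H$-measurable;
- the vector $W'=\Pi_{V^\perp}W/\|\Pi_{V^\perp}W\|$ is almost surely defined, and
$$I(T;\mathcal H\mid\mathcal C)+\mathrm{KL}(W'\mid\mathcal H,T\,\|\,\mathrm{Unif}_{V^\perp})\le D+s/k.\tag{6}$$

Here $\mathrm{Unif}_{V^\perp}$ is the uniform law on the unit sphere of $V^\perp$.

*Proof.* Given $\mathcal G$, the vector $T$ is uniform. Given $(O,\mathcal G)$, its law is a rotation of the law of $W$. Hence $I(T;O\mid\mathcal G)=D$. By the assumption on $Y$,
$$D=D_1+D_2,\qquad D_1=I(Y;O\mid\mathcal G),\quad D_2=I(T;O\mid\mathcal C).$$

Draw $W^1,\ldots,W^k$ independently from the law of $W$ given $(O,\mathcal C)$. Define
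$$\mathcal H_j=\sigma\big(\mathcal C,M,Oa,(W^i,OW^i)_{i\le j}\big),\qquad V_j=\operatorname{span}(a,W^1,\ldots,W^j).$$
Let $\nu_j$ be the uniform law on the orthogonal matrices that agree with $O$ on $V_j$. It is $\mathcal H_j$-measurable. Put
$$\Delta_j=\mathrm{KL}(O\mid\mathcal H_j\,\|\,\nu_j),\qquad\iota_j=I(T;\mathcal H_j\mid\mathcal C).$$

Haar measure conditioned on the image of $a$ is $\nu_0$. The chain rule therefore gives
$$\Delta_0\le I(O;Y,M\mid\mathcal G)\le D_1+s.$$

Since $\mathcal H_j$ and $T$ are independent given $(O,\mathcal C)$, we have $\iota_j+I(T;O\mid\mathcal H_j)=D_2$. In particular, $\iota_j$ is finite. So the conditional joint law of $(T,\mathcal H_j)$ is absolutely continuous with respect to the product of its marginals, and $T\notin OV_j$ almost surely. Thus $W\notin V_j$ almost surely, and by exchangeability $\dim V_j=j+1$.

We now compute one relative entropy in two ways. First,
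$$\mathrm{KL}(O\mid\mathcal H_j,T\,\|\,\nu_j)=\Delta_j+I(T;O\mid\mathcal H_j)=\Delta_j+D_2-\iota_j.\tag{7}$$

Second, fix $(\mathcal H_j,T)$ and apply the chain rule to the statistic $O\mapsto O^\top T=W$. Under $\nu_j$, its projection onto $V_j$ is fixed, and its direction in $V_j^\perp$ is uniform. Conditioning $\nu_j$ on this statistic gives the uniform law on the matrices that agree with $O$ on $V_j+\operatorname{span}(W)$.

The triples $(O,\mathcal H_j,W)$ and $(O,\mathcal H_j,W^{j+1})$ have the same law. Therefore
$$\mathrm{KL}(O\mid\mathcal H_j,T\,\|\,\nu_j)=D_j'+\Delta_{j+1},\tag{8}$$
where $D_j'$ is the relative entropy in (6) for $(\mathcal H_j,V_j)$.

By induction, all terms are finite. Equations (7) and (8) give
$$\iota_j+D_j'=D_2+\Delta_j-\Delta_{j+1}.$$
The average over $0\le j<k$ is at most $D_2+(D_1+s)/k\le D+s/k$. Choose an index $j$ at which the value is at most the average. ∎

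### C.3. Bound on the progress in one block

**Proposition C.4.** Fix $\delta\in(0,1/5]$, an integer $L$ and $\rho_0\in[0,1)$. Let $\theta$ be uniform on the unit vectors with $\langle\theta,e_1\rangle=\rho_0$. A deterministic optimizer with $s=o(d^2)$ bits reads $L$ blocks of $B=\lceil\delta d\rceil$ samples.

Let $w^{(l)}$ be a unit vector determined by its state after $l$ blocks, with $w^{(0)}=e_1$. Put $\rho_l^\circ=\langle w^{(l)},\theta\rangle$ and $q_l^\circ=1-(\rho_l^\circ)^2$. Suppose that the next block has fresh Gaussian inputs. Suppose also that its labels are drawn independently from a kernel of $(g,u)=(\langle w^{(l)},x\rangle,\langle\theta,x\rangle)$, chosen as a function of $\rho_l^\circ$. Let $\Gamma_l^\circ=q_l^\circ\,\mathbb E[\mathbb E[z\mid g,y]^2]$, computed for that kernel at correlation $\rho_l^\circ$.

Then there are random variables $q_l\in(0,q_l^\circ]$, with $q_0=1-\rho_0^2$, such that
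$$\mathbb Eq_l-\mathbb Eq_{l+1}\le\delta\,\mathbb E\big[\Gamma_l^\circ+2(q_l^\circ-q_l)\big]+C\delta^{4/3}+o(1),\tag{9}$$
$$\mathbb E\|\hat\theta-\theta\|^2\ge\mathbb Eq_L-o(1).\tag{10}$$
The constant $C$ is absolute. The $o(1)$ terms are uniform over optimizers with $s$ bits.

*Proof.* Take $k=\lceil\sqrt{s+1}\rceil=o(d)$.

*Step 1: Revealed information.* We construct $\sigma$-fields $\mathcal F_l$ such that future inputs and label randomness are independent of $(\theta,\mathcal F_l)$. Each $\mathcal F_l$ determines the state after $l$ blocks, a subspace $N_l\ni w^{(l)}$ of nonrandom dimension at most $1+lk$, and $m_l=\Pi_{N_l}\theta$. Put
$$q_l=1-\|m_l\|^2,\qquad W_l=(\theta-m_l)/\sqrt{q_l}.$$
We maintain
$$D_l:=\mathrm{KL}(W_l\mid\mathcal F_l\,\|\,\mathrm{Unif}_{N_l^\perp})\le ls/k=o(d).$$
Start with trivial $\mathcal F_0$ and $N_0=\operatorname{span}(e_1)$.

For the induction step, drop the index $l$. Identify $N^\perp$ with $\mathbb R^p$ by an $\mathcal F$-measurable basis, where $p=d-o(d)$. Split the block's input matrix into its parts $X_N$ and $X_\perp$. Write
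$$X_\perp=S\,O_{[B]},\qquad S=(X_\perp X_\perp^\top)^{1/2},$$
where $O_{[B]}$ consists of the first $B$ rows of a Haar matrix $O$ independent of $S$.

Put $\mathcal G=\sigma(\mathcal F,X_N,S)$ and $T=OW=(T_1,T_2)\in\mathbb R^B\times\mathbb R^{p-B}$. Then
$$X\theta=Xm+\sqrt q\,z,\qquad z=X_\perp W=ST_1.$$
The label kernel is $\mathcal F$-measurable, because $\rho^\circ=\langle w^{(l)},m\rangle$. So the label vector $Y$ is generated from $(T_1,\mathcal G)$. Given $\mathcal C=\sigma(\mathcal G,Y)$, the direction of $T_2$ is uniform. Since $k<p-B$ for large $d$, the subspace assumption of Lemma C.3 holds.

Apply that lemma with $M$ equal to the new state. Take $a$ to be the direction of $\Pi_{N^\perp}w^{(l+1)}$, or a fixed unit vector if this projection is zero. Set $\mathcal F_{l+1}=\sigma(\mathcal H,T)$, $N_{l+1}=N\oplus V$ and $U=OV$. The vector $\Pi_VW=O^\top\Pi_UT$ is $\mathcal F_{l+1}$-measurable. The induction therefore continues, and
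$$q_l-q_{l+1}=q_l\|\Pi_UT\|^2,\qquad\iota:=I(T;\mathcal H\mid\mathcal C)=o(d).\tag{11}$$

*Step 2: The predictable part of $T$.* Let $\mathcal C_0=\sigma(\mathcal F,X_N,Y)$. Given $(\mathcal F,X_N)$, the coordinates $z_t$ are independent standard normal variables, and each label depends on its own coordinate. They therefore remain independent given $\mathcal C_0$. Put $\bar z=\mathbb E[z\mid\mathcal C_0]$ and $\bar T=(\bar z,0)/\sqrt p$.

Apply Lemma A.1 conditionally on $\mathcal F$, with $\zeta=\langle m-\rho^\circ w^{(l)},x\rangle$, which has variance $q^\circ-q$. The other coordinates of $x$ in $N$ are independent of $(g,\zeta,z,y)$. Hence
$$\mathbb E[q\|\bar T\|^2]\le\frac Bp\,\mathbb E\big[\Gamma^\circ+2(q^\circ-q)\big].\tag{12}$$
Also $\mathbb E\|\bar T\|^2\le B/p$.

*Step 3: The remainder.* Decompose
$$T-\bar T=\big(T_1-z/\sqrt p,\,0\big)+(0,T_2)+(z-\bar z,0)/\sqrt p .$$

For the first term, $T_1$ is independent of $S$ and has second moment matrix $I/p$. Therefore
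$$\mathbb E\|T_1-z/\sqrt p\|^2=\frac1p\mathbb E\|I-S/\sqrt p\|_F^2\le\frac1p\mathbb E\|I-S^2/p\|_F^2=\frac{B(B+1)}{p^2}.$$

For the second term, apply Lemma C.1 to the direction of $T_2$:
$$\mathbb E\|\Pi_U(0,T_2)\|^2\le\frac{4(\iota+k)}{p-B}=o(1).$$

For the third term, $Y$ and $S$ are independent given $(z,\mathcal F,X_N)$. Thus $I(z;S\mid\mathcal C_0)\le I(z;S)$, and Lemma C.2 gives
$$I(z;U\mid\mathcal C_0)\le I(z;S\mid\mathcal C_0)+I(z;\mathcal H\mid\mathcal C)\le3B^2/p+\iota.$$
Clip each $z_t$ at $\pm\tau$, where $\tau^2=2\ln(1/\delta)$. By Hoeffding's lemma, the clipped vector, centered given $\mathcal C_0$, is conditionally $\tau$-sub-Gaussian. The centered remainder has expected squared norm at most
$$B\,\mathbb E(|z_1|-\tau)_+^2\le Be^{-\tau^2/2}=B\delta.$$
Lemma C.1 now bounds the expected squared norm of the projected third term by $C\delta^2\ln(1/\delta)+o(1)$.

Together, these estimates give $\mathbb E\|\Pi_U(T-\bar T)\|^2\le C\delta^2\ln(1/\delta)+o(1)$. Combine this with (11), (12) and the triangle inequality in $L^2$. The cross term is $O(\delta^{3/2}\sqrt{\ln(1/\delta)})+o(1)$, which proves (9).

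*Step 4: The final estimate.* The Donsker–Varadhan inequality and sub-Gaussianity of the uniform law give
$$\mathbb E\|\mathbb E[W_L\mid\mathcal F_L]\|^2\le2D_L/\dim N_L^\perp=o(1).$$
The output is $\mathcal F_L$-measurable. Its risk is therefore at least $\mathbb E[q_L(1-\|\mathbb E[W_L\mid\mathcal F_L]\|^2)]$, which proves (10). ∎

The attacks below do not use the optimizer's seed. We may therefore fix the seed, apply Proposition C.4 and average.

### C.4. Bound on the risk

**Proof of Theorem 4.2(ii).** Take $\rho_0=0$, a small $\eta>0$ and $\delta=\alpha/L\le1/5$. By Lemma 4.1(a) and the symmetry $g\mapsto-g$, there is a Borel choice $\rho\mapsto A_\rho$, constant on countably many intervals, with
$$J_{A_\rho}(\rho)\le J(1-\rho^2)+\eta.$$

The adversary runs Algorithm 1 on the corrupted stream, starting from $e_1$ and using the schedule of Lemma B.1. Let $w^{(l)}$ be its vector after $l$ blocks. Throughout the next block, it applies $A_{\rho_l^\circ}$ with $g=\langle w^{(l)},x\rangle$. This attack is admissible and does not depend on the competing optimizer.

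Regard the competitor and the adversary's copy as one optimizer with $s+4d\log_2d=o(d^2)$ bits. The competitor ignores samples after time $n$. Proposition C.4 applies.

By Lemma B.1, with probability $1-o(1)$,
$$q_l^\circ\le\bar q_l:=\min\{1,q(l\delta)+3\eta\}\qquad(l<L).$$
On this event, Lemma 4.1(c) gives
$$\Gamma_l^\circ+2(q_l^\circ-q_l)\le\Gamma(\bar q_l)+\eta+2(\bar q_l-q_l).$$
Outside it, all these quantities are bounded.

Put $E_l=q(l\delta)-\mathbb Eq_l$, so that $E_0=0$. Equations (1) and (9) give
$$E_{l+1}\le(1+2\delta)E_l+\delta\eta'+o(1),\qquad \eta'=7\eta+C\delta^{1/3}+\omega(3\eta+\delta),$$
where $\omega$ is the modulus of continuity of $\Gamma$ on $[e^{-\alpha},1]$. Thus $E_L\le\alpha e^{2\alpha}\eta'+o(1)$. Since $\eta'\to0$ as $\eta,\delta\to0$, (10) proves (ii). Together with (i), this gives the limit of $R_d$. ∎

**Proof of Corollary 4.3.** Assume $q_\infty>0$, so that $J(q_\infty)=0$. Take $\rho_0=\sqrt{1-q_\infty}$ and $w^{(l)}=e_1$. Use one scalar attack with $J_A(\rho_0)\le\eta'$ throughout the stream.

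With $\delta=\alpha/L$ and $E_l=q_\infty-\mathbb Eq_l$, (9) becomes
$$E_{l+1}\le(1+2\delta)E_l+\delta(\eta'+C\delta^{1/3})+o(1),\qquad E_0=0.\tag{13}$$
Choose $\eta'$ and $\delta$ small, and apply (10). ∎

**Proof of Theorem 4.5.** Let $\nu$ be the law of $y^\circ$, and let $h(y)=\mathbb E[u\mid y^\circ=y]$. If $\mathbb E|h|=0$, take $Q_\theta=P_\theta$. Otherwise, choose $a\in\mathbb R$ with
$$\mathbb E[Z\mid Z>a]=(1-\varepsilon)\mathbb E|h|/\varepsilon,$$
where $Z$ is standard normal.

To draw an outlier, first draw $y$ from $|h|\nu/\mathbb E|h|$. Then put $u=-\operatorname{sign}(h(y))Z$, with $Z$ conditioned to exceed $a$. Finally draw $x\sim N(u\theta,I-\theta\theta^\top)$.

Under the mixture, $\mathbb E[u\mid y]=0$. Moreover, the law of $u$ has a density $\ell\le\ell_{\max}<\infty$ with respect to $N(0,1)$.

We simulate this mixture from Gaussian inputs. Given $u=\langle\theta,x\rangle$, with probability $\ell(u)/\ell_{\max}$ draw $y$ from its conditional law under the mixture. Otherwise output a new symbol $\bot$. The samples not labeled $\bot$ are i.i.d. from the mixture. This kernel also satisfies $\mathbb E[u\mid y]=0$, including at $\bot$, since $u$ is centered under both laws.

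An optimizer for the mixture gives one for this kernel, by skipping $\bot$ and keeping a counter. With probability $1-o(1)$, it needs at most $2\ell_{\max}\alpha d$ samples. We may assume $\|\hat\theta\|\le1$, so the failure event changes the risk by $o(1)$.

Apply Proposition C.4 with $\rho_0=0$, $w^{(l)}=e_1$ and $L\delta=2\ell_{\max}\alpha$. Here $\Gamma_l^\circ=0$, so (13) holds for $E_l=1-\mathbb Eq_l$ with $\eta'=0$. Let $\delta\to0$ and apply (10). ∎

## Appendix D. Additive noise in the Huber model

### D.1. Proof of Proposition 5.1

For a bounded function $\psi$ of the residual, put $r^\circ=\sqrt q\,z+\xi$ and
$$H_q(\psi)=(1-\varepsilon)\mathbb E[2z\psi(r^\circ)-\psi(r^\circ)^2]+\varepsilon\,\mathbb E\min_{\inf\psi\le v\le\sup\psi}(2zv-v^2).$$
Since $p\le\varepsilon$ pointwise, the function $\psi(y-\rho g)$ has payoff at least $H_q(\psi)$ against every attack.

Conversely, take any $\psi(g,y)$ and use the endpoint attack from the proof of Lemma 4.1(b), with $p\equiv\varepsilon$. Conditionally on $g$, its payoff approaches a value at most $\sup H_q$. Lemma 4.1(b) therefore gives $J(q)=\sup_\psi H_q(\psi)$.

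The clean expectation equals $\mathbb Eh^2-\mathbb E(h-\psi)^2$. Among functions with values in $[a-c,a+c]$, it is maximized by clipping $h$. The minimum of $2zv-v^2$ over this interval is $z^2-(|z-a|+c)^2$. This proves (4).

The objective in (4) is concave in $(a,c)$. For symmetric $\mu$ it is even in $a$, so one may take $a=0$. ∎

### D.2. Estimation along one direction

**Lemma D.1.** Let $\varepsilon<1/2$ and $\Lambda>0$, and fix a unit vector $v$ before reading $n'$ samples. With probability at least $1-\exp(-cn'\Phi(-\Lambda)^2)$, the median in step 3 of Algorithm 2 is within $C/\Lambda$ of $\langle\theta,v\rangle$. The constants $c,C>0$ depend only on $\mu$ and $\varepsilon$.

*Proof.* Choose $C$ such that $(1-\varepsilon)\mathbb P(|Z|+|\xi|\le C)\ge1/2+\gamma$ for some $\gamma>0$, where $Z$ is an independent standard normal variable. Call a selected sample good if its label was not replaced and $|y^\circ-\langle\theta,v\rangle\langle v,x\rangle|\le C$. This residual is independent of $\langle v,x\rangle$.

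Assign $+1$ to good selected samples, $-1$ to the other selected samples, and $0$ to the rest. Each value has conditional mean at least $2\gamma\Phi(-\Lambda)$. By Azuma's inequality, the good samples form a strict majority with the stated probability. Each of their ratios is within $C/\Lambda$ of $\langle\theta,v\rangle$. ∎

**Proof of Proposition 5.3.** Apply Lemma D.1, using all $n$ samples, to each vector in a $1/2$-net of the sphere with at most $5^d$ points. For large $\alpha$, the union bound succeeds with $\Lambda=\frac12\sqrt{\ln\alpha}$. Output a unit vector that minimizes the largest discrepancy from the medians. With probability $1-o(1)$, it is within $4C/\Lambda$ of $\theta$. ∎

### D.3. Proof of Theorem 4.4

*Approximation.* The span of $f_1,f_2,\ldots$ is uniformly dense in $C_0(\mathbb R)$. Indeed, these functions are the real parts of $1/(r-\zeta)$ for a dense set of $\zeta$ in the upper half-plane. If a finite signed measure annihilates them, its Cauchy transform has zero real part. The transform is then constant, and it vanishes at infinity. Stieltjes inversion shows that the measure is zero, and density follows by Hahn–Banach.

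The clipped function $h$ is bounded and continuous. We can modify it outside a large interval so that it becomes a constant plus a compactly supported continuous function, without enlarging its range. Hence $\sup H_q=J(q)$ over the span of $f_0,f_1,\ldots$

Fix $q_*\in(0,1)$ and $\eta>0$, and extend $J$ by $J(1)$ to the right of $1$. By continuity and compactness, finitely many functions in this span suffice to achieve $H_q(\psi)\ge J(q)-\eta$ on a neighborhood of $[q_*,1]$. For large $d$, all of them lie in the span of $f_0,\ldots,f_N$.

*One stage.* Let $q_l=\|\theta-m\|^2$ at the start of stage $l$, and put $B=\lfloor d/N\rfloor$. There are $(\alpha+o(1))N$ complete stages. By Lemma D.1, all medians in all stages are accurate with probability $1-o(1)$.

On this event, every $m'$ in the span formed in step 2 satisfies
$$\sqrt{q_{l+1}}\le\|\theta-m'\|+O(\sqrt N/\Lambda).$$
The error term is $o(1/N)$. Taking $m'=m$ gives
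$$q_{l+1}\le q_l+o(1/N).\tag{14}$$
In particular, $q_l\le1+o(1)$ throughout.

If $q_l\ge q_*$, choose the corresponding $\psi$, and put
$$m'=m+\frac{\sqrt{q_l}}d\sum_t\psi_tx_t,\qquad\psi_t=\psi(y_t-\langle m,x_t\rangle),\qquad z_t=\frac{\langle\theta-m,x_t\rangle}{\sqrt{q_l}}.$$
Up to a negligible rounding error, $m'$ lies in the span. The input matrix has operator norm at most $\sqrt d+2\sqrt B$ with probability at least $1-e^{-B/2}$ [20]. Therefore
$$\|\theta-m'\|^2\le q_l-\frac{q_l}d\sum_t(2z_t\psi_t-\psi_t^2)+O(N^{-3/2}).$$

Each summand has conditional mean at least $H_{q_l}(\psi)$ and bounded conditional variance. Chebyshev's inequality for martingales and a union bound over the stages give, with probability $1-o(1)$,
$$q_{l+1}\le q_l-\frac{\Gamma(q_l)-3\eta}N\qquad\text{whenever }q_l\ge q_*.\tag{15}$$

*Conclusion.* If $q(\alpha)=1$, then (14) suffices. Otherwise take $q_*\in(q(\alpha),1)$. Then $\Gamma$ has a positive minimum $\Gamma_{\min}$ on $[q_*,1]$, and $\int_{q_*}^1dq/\Gamma(q)<\alpha$.

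As long as the error stays above $q_*$, (15) shows that each stage increases $\int_{q_l}^1dq/\Gamma(q)$ by at least $(1-3\eta/\Gamma_{\min}-o(1))/N$. For small $\eta$, the error therefore falls to $q_*$ before the stream ends. By (14), it then stays below $q_*+o(1)$. The loss is always at most $4$, and $q_*>q(\alpha)$ was arbitrary. ∎

## Appendix E. Details of the benchmarks

We prove Corollary 5.2. Two observations will be used repeatedly:

- If some attack makes $\mathbb E[z\mid g,y]=0$, then $J(q)=0$.
- If some bounded $\psi$ has $\inf_A\mathbb E[z\psi]>0$, then a small multiple of $\psi$ shows that $J(q)>0$.

For Gaussian regression, let $r=(y^\circ-\rho g)/\sqrt{q+\sigma^2}$. Then $(z,r)$ is standard bivariate normal with correlation $\lambda=\sqrt{q/(q+\sigma^2)}$, and it is independent of $g$.

**(a)** Here $h=\lambda r$. With $a=0$, the objective in (4) is concave in $c$ and vanishes at $c=0$. Its right derivative there is $2\sqrt{2/\pi}\,((1-\varepsilon)\lambda-\varepsilon)$. Hence $J(q)>0$ exactly when $q(1-2\varepsilon)>\sigma^2\varepsilon^2$.

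**(b)** Take $\psi$ to be the sign of the observed residual. Without an attack, $\mathbb E[z\psi]=2\lambda\phi(0)$. An attack lowers this by at most $2\mathbb E[p|z|]\le4\phi(a_\varepsilon)$, where $2\Phi(-a_\varepsilon)=\varepsilon$. Thus
$$\lambda\phi(0)>2\phi(a_\varepsilon)\quad\Longrightarrow\quad J(q)>0.\tag{16}$$
As $\varepsilon\to0$, this threshold on $\lambda$ is $(2+o(1))\varepsilon\sqrt{\pi\ln(1/\varepsilon)}$.

For the converse, given $r>0$, choose $b(r)>0$ with
$$\mathbb E[z\mathbf 1\{z>b(r)\}\mid r]=\lambda r/2.$$
Let the attack replace $r$ by $-r$ when $z\operatorname{sign}r>b(|r|)$. At each residual value, the departing samples remove half of the first moment of $z$, and the arriving samples cancel the other half. Thus $\mathbb E[z\mid g,y]=0$.

As $\lambda\to0$, Gaussian tail estimates give $b(r)\ge(1-o(1))\sqrt{2\ln(1/\lambda)}$, uniformly for $0<r\le\ln(1/\lambda)$. The conditional replacement probability is at most $\lambda|r|/(2b(|r|))$, and $\mathbb P(|r|>\ln(1/\lambda))=o(\lambda^2)$. The total replacement probability is therefore at most
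$$(1+o(1))\frac{\lambda}{2\sqrt{\pi\ln(1/\lambda)}}.$$
This matches (16). The claim follows from $q=\sigma^2\lambda^2/(1-\lambda^2)$.

**(c)** Here $r=z$ and $\lambda=1$. By (16), $J>0$ everywhere when $\varepsilon<\varepsilon_*$.

Otherwise put $a=\sqrt{2\ln2}$, so that $\phi(a)=\phi(0)/2$. When $z>a$, replace the residual by a draw from the density $|r|\phi(r)/\phi(a)$ on $(-a,0)$. Treat $z<-a$ symmetrically. The replacement probability is $\varepsilon_*$. Since $\mathbb E[z\mathbf 1\{z>a\}]=\phi(a)$, the arriving samples cancel the first moment of $z$ at every residual value. Hence $J\equiv0$.

**(d)** Put $t=-\rho g/\sqrt q$ and $a=\sqrt{t^2+2\ln2}$. Then
$$y^\circ=\operatorname{sign}(z-t),\qquad \mathbb E[zy^\circ\mid g]=2\phi(t),\qquad\{zy^\circ>a\}=\{|z|>a\}.$$
The last event carries exactly half of $\mathbb E[zy^\circ\mid g]$. Flipping the labels on it gives $\mathbb E[zy\mid g]=0$, and hence $\mathbb E[z\mid g,y]=0$. Its probability is $\varepsilon(q)=2\mathbb E\Phi(-a)$.

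Conversely, take $\psi=y/a$. We have $p\,(zy^\circ/a)_+\le p+(zy^\circ/a-1)_+$. Every attack therefore satisfies
$$\mathbb E[z\psi]\ge\mathbb E[zy^\circ/a]-2\varepsilon-2\,\mathbb E(zy^\circ/a-1)_+=2(\varepsilon(q)-\varepsilon).$$
Thus $J(q)=0$ exactly when $\varepsilon\ge\varepsilon(q)$. The function $\varepsilon(q)$ increases continuously and strictly from $0$ to $\varepsilon_*$ on $(0,1]$, which proves the claim. ∎
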